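# Estimating the regret of scenario solutions with noisy right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** The complexity of a scenario solution reveals how often the solution violates a new constraint, but not by how much. We study the size of the violations in convex programs with hard or penalized constraints $g(x,\omega)\le y$. The distribution of $(\omega,y)$ is unknown, and we assume that increasing $y$ by $T$ changes it by a bounded $\chi^2$ divergence. We show that the distribution function of the violation at each level below $T$, and the expected violation truncated at $T$, can then be estimated from the $N$ scenarios used for optimization. The mean square error is $O((\ln N/N)^{1/4})$ on the event that a fixed fraction of the scenarios is slack, and $O(N^{-1/5}\ln^{1/4}N)$ in general. These bounds involve neither the dimension nor any stability of the solution. Without control on the noise, every estimator can err by order $d/N$ with $d\le N$ variables. With it, the worst-case mean square error is still at least of order $N^{-1/2}$. For bounded constraint functions and the same type of noise, the method also estimates the risk of non-convex programs, with no non-degeneracy assumption.

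**Keywords** Data-driven optimization · Scenario approach · Expected constraint violation · Risk estimation

**Mathematics Subject Classification** 90C15 · 90C25 · 62G05

## 1 Introduction

Scenario optimization turns a record of observed cases into a decision. The programs studied in this paper are

$$\min_{x\in\mathcal X}\; c(x)+\sum_{i=1}^N \pi\big(f(x,\delta_i)\big),\qquad f(x,\delta)=g(x,\omega)-y. \tag{1}$$

Here $\mathcal X$ is a convex subset of a real vector space of any dimension, and $c$ and $g(\cdot,\omega)$ are real-valued convex functions on $\mathcal X$. The scenarios $\delta_i=(\omega_i,y_i)$ are drawn independently from an unknown probability $\mathbb P$ on a set $\Delta\subseteq\Omega\times\mathbb R$, where $\Omega$ is an arbitrary measurable space. The solution is denoted by $x_N^*$. All sets and functions below are assumed measurable.

The penalty $\pi:\mathbb R\to[0,\infty]$ is convex and vanishes on $(-\infty,0]$. Taking $\pi=\infty$ on $(0,\infty)$ enforces the hard constraints $g(x,\omega_i)\le y_i$. Taking $\pi(t)=\rho[t]_+$ gives the relaxed program of Garatti and Campi [11, Sect. 5.2]. The right-hand side $y$ may be a random capacity or, after an epigraphic reformulation, an additive disturbance in a worst-case loss.

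### 1.1 Risk, regret and complexity

**Definition 1** (*regret, risk and index*) The *regret* of $x$ in scenario $\delta$ is $r(x,\delta)=[f(x,\delta)]_+$. The *risk* of $x$ is $V(x)=\mathbb P\{\delta: r(x,\delta)>0\}$. An *index* is a function $h:\mathcal X\times(\Omega\times\mathbb R)\to[0,1]$, and its mean is
$$H(x)=\int h(x,\delta)\,\mathbb P(\mathrm d\delta).\qquad\square$$

**Definition 2** (*critical scenario and complexity*) A scenario is *critical* for $x$ if $f(x,\delta)\ge0$, and *slack* otherwise. The *complexity* $s_N^*$ is the number of scenarios in (1) that are critical for $x_N^*$. □

With hard constraints in $\mathbb R^d$ and $y$ conditionally atomless, the critical scenarios are almost surely the support constraints, so that $s_N^*\le d$ [5, 11].

The risk treats a negligible shortfall and a severe one alike. To price a decision, one also needs the distribution of its regret. Our question is whether this distribution can be recovered once all the scenarios have been used to compute $x_N^*$.

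### 1.2 Previous results and the approach of this paper

Garatti and Campi [11] proved that, under non-degeneracy, $s_N^*/N$ estimates $V(x_N^*)$ from above and from below, whatever $\mathbb P$ is. They also noted that expected costs lie outside their approach [11, Sect. 2]. Their upper bound has since been extended to degenerate and non-convex problems [6, 12] and sharpened [4, 13].

Closest to our question is the work of Carè, Campi and Garatti [7], who certify properties that the program did not enforce. Their intervals are tight for requirements stricter than the original constraint. For other requirements, such as $r(x_N^*,\delta)\le t$ with $t>0$, the interval of [7, Theorem 3] has width at least about $s_N^*/N$. Xu, Lanzetti and Paccagnan [17] certify the distribution of the distance to failure, which describes the satisfied scenarios only. None of these results determines the size of the violations when $s_N^*$ is proportional to $N$.

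The obstacle is that the critical scenarios have been fitted. Under hard constraints they all have zero regret. Removing them one at a time does not solve the problem, because each removal can produce an entirely different solution (Sect. 4).

Theorem 1 overcomes this obstacle for every program (1), under an assumption on the noise in $y$. The argument has three parts.

(i) Increasing $y$ by $T$ turns a violation smaller than $T$ into a slack scenario. The quantity of interest is therefore a weighted integral over slack scenarios, which are fairly represented in the sample. The weight is unknown, but it is the same for all decisions.

(ii) The weight can be learned well enough by solving the program on growing sublists and testing each solution on the next scenario. This works on average over a window of sample sizes, though it can fail at a given size.

(iii) Deleting up to about $\sqrt{N/\ln N}$ slack scenarios leaves the solution unchanged. Outside a rare event, the remaining list has a bounded density relative to an ordinary sample. A guarantee on average over the window thus becomes a guarantee at $N$ itself.

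Part (iii) rests on the *lower* bound on the risk in terms of the complexity, the phenomenon discovered in [11].

### 1.3 Extension to scenario-based decision problems

Convexity is used only to show that slack scenarios can be added or removed without changing the decision. Section 5 takes this property as an axiom, and obtains as a consequence a two-sided estimate of the risk for non-convex programs with bounded $g$ and noisy $y$.

### 1.4 Structure of the paper

Section 2 discusses other methods. Section 3 gives the main theorem, two lower bounds, and a faster rate under stronger assumptions. An example follows in Sect. 4 and the abstract theory in Sect. 5. Section 6 contains the proofs, and Sect. 7 concludes.

## 2 Comparison with other methods

A test set assesses the solution computed without it. That solution need not resemble $x_N^*$, even if the test set is a single scenario. Uniform convergence bounds compare the true regret with the training regret. They cannot give short intervals here, since the former may be of order one while the latter is zero.

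Cross-validation is justified when individual observations have little influence [1, 3, 16]. Theorem 1 makes no such assumption. For arbitrary algorithms, Gastpar et al. [14] showed that out-of-sample performance can be impossible to estimate from the training data; see also [9]. Our lower bounds adapt their idea of a sample that two hypotheses explain equally well.

Part (ii) above combines progressive validation [2] with the classical analysis of the Widrow–Hoff rule [8]. The idea of fitting a function only as far as certain test functions require also underlies the treatment of unknown importance weights in [15]. What is specific to our setting is that the inner products needed by the rule can be computed on the training scenarios, and that part (iii) removes the average over sample sizes. No unlabeled data or simulator is required.

## 3 Main result and its practical use

**Assumption 1** (*existence and uniqueness*) For every finite list of scenarios from $\Delta$, program (1) attains a finite minimum. The minimizer is unique, possibly after minimizing fixed convex tie-break functions in succession, as in [11]. □

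**Assumption 2** (*noise in the right-hand side*) Fix $T>0$, and let $\mathbb Q$ be the distribution of $(\omega,y+T)$. Then $\mathbb Q$ has a density $w$ with respect to $\mathbb P$. We write $\Gamma^2=\int w^2\,\mathrm d\mathbb P\in[1,\infty]$. □

Assumption 2 holds whenever $y$ has an everywhere positive density given $\omega$. If $y$ is conditionally Gaussian, with an arbitrary mean depending on $\omega$ and variance at least $\sigma^2$, then $\Gamma^2\le e^{T^2/\sigma^2}$. For Laplace, logistic or exponential noise of scale at least $\sigma$, one has $\Gamma^2\le e^{T/\sigma}$. Noise that is bounded above is excluded.

Consider an index such that

$$h(x,\delta)=0\quad\text{whenever } f(x,\delta)\ge T. \tag{2}$$

The choice $h=\mathbf 1\{f\le t\}$, with $t<T$, gives the distribution function of the constraint value. The choice $h=1-\min\{r,T\}/T$ gives the truncated expected regret. Define

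$$\psi\big(x,(\omega,y)\big)=h\big(x,(\omega,y-T)\big). \tag{3}$$

By (2), $\psi(x,\cdot)$ vanishes on the scenarios that are critical for $x$.

Let $N\ge3$ and choose $a\in(0,1)$ such that

$$K=\Big\lfloor\sqrt{aN/(8\ln N)}\Big\rfloor\ge1. \tag{4}$$

Put $n_0=N-K$, and let $\operatorname{clip}$ denote projection onto $[0,1]$. The estimate $\widehat H$ is computed as follows.

1. If $s_N^*>(1-a)N$, return $0$.
2. Draw $k$ uniformly from $\{1,\dots,K\}$. Delete $k$ scenarios, chosen uniformly among those that are slack for $x_N^*$. Call the others $\delta'_1,\dots,\delta'_{N-k}$, in their original order.
3. Set $v_1=\dots=v_{n_0}=0$. For $j=0,\dots,K-k$, solve (1) with $\delta'_1,\dots,\delta'_{n_0+j}$, call the solution $x_j$, and compute
$$\hat\theta_j=\operatorname{clip}\Big(\frac1{n_0}\sum_{l=1}^{n_0}v_l\,\psi(x_j,\delta'_l)\Big).$$
If $j<K-k$, add to each $v_l$ the quantity
$$K^{-1/2}\big(h(x_j,\delta'_{n_0+j+1})-\hat\theta_j\big)\,\psi(x_j,\delta'_l).$$
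4. Return $\hat\theta_{K-k}$.

The last solution $x_{K-k}$ is $x_N^*$. The procedure needs fewer than $K$ additional solves, which serve all indexes at once. It uses neither $w$ nor $\Gamma$. Expectations below include its randomization.

**Theorem 1** *Under Assumptions 1 and 2, for every program (1) and every index satisfying (2),*

$$\mathbb E\Big[\big(\widehat H-H(x_N^*)\big)^2\,\mathbf 1\{s_N^*\le(1-a)N\}\Big]\le\frac{5\Gamma^2+36}{\sqrt K}, \tag{5}$$

$$\mathbb E\Big[\big(\widehat H-H(x_N^*)\big)^2\Big]\le\frac{5\Gamma^2+36}{\sqrt K}+2\Gamma^2\Big(a+\sqrt{11/N}\Big). \tag{6}$$

*Moreover, for $a=N^{-1/5}$ and each fixed $\mathbb P$ satisfying Assumption 2, the mean square error tends to zero uniformly over all such programs and indexes, even if $\Gamma=\infty$.*

*Proof* See Sect. 6.2. □

For hard constraints in $\mathbb R^d$, with $y$ conditionally atomless and $N\ge2d$, take $a=1/2$. The indicator in (5) then equals one almost surely, and the mean square error is $O(\Gamma^2(\ln N/N)^{1/4})$. In general, (6) with $a=N^{-1/5}$ gives $O(\Gamma^2N^{-1/5}\ln^{1/4}N)$.

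### 3.1 Two limits that apply to every estimator

The risk can be estimated with no quantitative assumption on the noise, and with exponentially high confidence. Neither is true of the regret. Write $R(x)=\int r(x,\delta)\,\mathbb P(\mathrm d\delta)$.

**Theorem 2** *In each of the following cases there is a program (1) in $\mathbb R^d$, with linear cost, hard constraints and regret below $1$, that has the stated property. Estimators $\widehat R$ may be randomized and may know the program.*

*(i) Let $N\ge n\ge1$ and $d=2n+2$. For every $\widehat R$ there is a $\mathbb P$, under which $y$ has a conditional density, such that*
$$|\widehat R-R(x_N^*)|\ge\frac n{28N}\quad\text{with probability at least }\frac1{12}.$$

*(ii) Let $N\ge20$ and $d=2\lfloor N/5\rfloor+2\le N/2$. For every $\widehat R$ there is a $\mathbb P$, under which $y$ has a conditional density and Assumption 2 holds with $T=1$ and $\Gamma^2\le2$, such that*
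$$|\widehat R-R(x_N^*)|\ge\frac1{100}\quad\text{with probability at least }\frac1{8\sqrt N}.$$

*Proof* See Sect. 6.3. □

By (i), an uncertainty of order $d/N$ cannot be removed under the non-accumulation assumption of [11] alone. By (ii), for $N\ge2d$ and $\Gamma^2\le2$ the best worst-case mean square error lies between the orders $N^{-1/2}$ and $(\ln N/N)^{1/4}$. We have not determined the exact exponent.

### 3.2 A faster rate for strongly convex costs

Let $x^{-i}$ be the solution obtained without $\delta_i$. These solutions are computed anyway when support constraints are identified by removal. Under stronger assumptions, they suffice to estimate the regret.

**Theorem 3** *Let Assumption 1 hold with $\pi(t)=\rho[t]_+$, $\rho>0$, and $\mathcal X$ contained in a Hilbert space. Suppose that $c$ is $\mu$-strongly convex, that each $g(\cdot,\omega)$ is $L$-Lipschitz with values in $[0,1]$, and that the conditional density of $y$ is at least $p_0>0$ on $[0,1]$. Let $h(x,\delta)=\varphi(g(x,\omega),\delta)$ be an index with $\varphi$ $1$-Lipschitz in its first argument. Put $\kappa=\max\{1,\rho L^2/\mu\}$. Then, for $N\ge2$,*

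$$\bigg(\mathbb E\Big[\Big(\frac1N\sum_{i=1}^Nh(x^{-i},\delta_i)-H(x_N^*)\Big)^2\Big]\bigg)^{1/2}\le\frac1{2\sqrt N}+2\Big(\frac{6\kappa}{p_0(N-1)}\Big)^{1/3}.$$

*Proof* See Sect. 6.4. □

The uniform stability bound of [3] requires $\rho L^2/\mu\to0$. With noise in $y$, the condition $\rho L^2/\mu=o(N)$ is enough. The exponent $1/3$ has been conjectured in [18] for unpenalized two-slope losses with Gaussian data, a case that Theorem 3 does not cover.

## 4 An example

The following lemma shows how freely a convex program can determine the size of its violations. It uses a classical construction of neighborly polytopes [10]. For a different representation of decision rules by linear programs, see [4].

**Lemma 1** *Let $\Omega$ be finite. For each $A\subseteq\Omega$ with $|A|\le n$, let $e_A:\Omega\to\{0,1\}$ be arbitrary. There are a polytope $\mathcal X\subset\mathbb R^{2n+2}$, a linear cost and continuous convex functions $g(\cdot,\omega):\mathcal X\to[0,2/3]$ with the following properties. The program with hard constraints is feasible whenever all $y_i\ge0$. If all $y_i\in\{0\}\cup[1,\infty)$ and $A=\{\omega_i:y_i=0\}$ has at most $n$ elements, its unique solution $x_A$ satisfies*

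$$g(x_A,\omega)=\tfrac13\big(1+e_A(\omega)\big)\,\mathbf 1\{\omega\notin A\}. \tag{7}$$

*Proof* See Sect. 6.3. □

Take $n=\lfloor N/4\rfloor-1$, and let $e_A$ be the parity of $|A|$. Let $\omega$ be uniform on a set with far more than $N^2$ elements. Independently, let $y=0$ with probability $1/5$, and $y=j$ with probability $\frac45 2^{-j}$ for $j\ge1$. Assumption 2 holds with $T=1$ and $w\le2$.

Let $e$ be the parity of the number of scenarios with $y_i=0$. Up to terms that vanish in probability, the expected regret is $(1+e)/15$. Removing any one of these scenarios reverses the parity, so the leave-one-out estimate is $(2-e)/15$. It is wrong by $1/15$, however large $N$ is.

Now apply the procedure of Sect. 3 with $h=r\,\mathbf 1\{f<1\}$, so that $\psi(x,\delta)=g(x,\omega)\mathbf 1\{y=1\}$. The scenarios with $y=1$ have not been fitted, and they display the parity of the actual solution. The earlier solutions are needed only to learn the weight of these scenarios, which is $w=1/2$.

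## 5 A theory for scenario-based decision problems

Let $\mathcal Z$ be any set of decisions. A *rule* assigns a decision $z(S)\in\mathcal Z$ to each finite list $S$ of scenarios, regardless of their order. Each $z$ has a set $W(z)\subseteq\Delta$ of critical scenarios, and all other scenarios are slack. We write $z_N^*$ for the decision based on the whole sample, and $s_N^*$ for the number of $\delta_i$ in $W(z_N^*)$.

**Assumption 3** (*slack scenarios have no influence*) If $\delta$ is slack for $z(S)$, or for $z(S,\delta)$, then $z(S,\delta)=z(S)$. □

This plays the role of Assumptions 3 and 4 in [11].

**Assumption 4** (*representation on slack scenarios*) The functions $h,\psi:\mathcal Z\times\Delta\to[0,1]$ are known, and $\psi(z,\cdot)$ vanishes on $W(z)$. There is a function $w$, not necessarily known, such that $\int w^2\,\mathrm d\mathbb P\le\Gamma^2$ and
$$\Big|H(z)-\int w\,\psi(z,\cdot)\,\mathrm d\mathbb P\Big|\le b\quad\text{for all }z.\qquad\square$$

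**Theorem 4** *Under Assumptions 3 and 4 and condition (4), the procedure of Sect. 3, with the rule in place of (1), satisfies*

$$\mathbb E\Big[\big(\widehat H-H(z_N^*)\big)^2\,\mathbf 1\{s_N^*\le(1-a)N\}\Big]\le\frac{5\Gamma^2+36}{\sqrt K}+10b^2, \tag{8}$$

$$\mathbb E\Big[\big(\widehat H-H(z_N^*)\big)^2\,\mathbf 1\{s_N^*>(1-a)N\}\Big]\le2\Gamma^2\Big(a+\sqrt{11/N}\Big)+2b^2. \tag{9}$$

*Proof* See Sect. 6.1. □

### 5.1 Application no. 1: the risk of non-convex programs

Drop all convexity, and suppose that $0\le g\le T$ and that Assumption 2 holds. Scenarios with $y\ge T$ then impose no restriction. Consider any permutation-invariant method that ignores them. It may solve a mixed-integer program, stop at a local minimum, or discard some of the other constraints.

Set $W(x)=\{\delta:y<T\}$ for every $x$, so that Assumption 3 holds. Take $h=\mathbf 1\{g\le y\}$ and $\psi=\mathbf 1\{g\le y-T\}$. Then $\psi$ vanishes on $W$, Assumption 4 holds with $b=0$, and $H=1-V$.

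Hence *$1-\widehat H$ estimates the risk with the bounds (5) and (6)*, where $s_N^*$ counts the scenarios with $y_i<T$. This estimate is two-sided. Without non-degeneracy, the distribution-free theory of [6, 12] gives an upper bound only.

### 5.2 Application no. 2: noise that is not additive

Return to convex programs, with an arbitrary real-valued $f(x,\delta)$ that is convex in $x$. Let $\tau$ be a known bijection of $\Delta$ such that $\tau(\delta)$ has a density $w$ with respect to $\mathbb P$. For instance, $\tau$ may halve a log-normal demand factor.

If $h(x,\delta)$ vanishes whenever $\tau(\delta)$ is critical for $x$, then Assumption 4 holds with $\psi(x,\delta)=h(x,\tau^{-1}(\delta))$ and $b=0$. The verification of Assumption 3 in Sect. 6.2 does not use the form of $f$. Thus (5) and (6) remain valid.

## 6 Proofs

We begin with Theorem 4, from which Theorem 1 follows.

### 6.1 Proof of Theorem 4

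For a list with decision $z$, let $s$ be the number of its critical scenarios and put $q=1-\mathbb P(W(z))$. The symbol $\mathbb E_n$ denotes expectation over $n$ independent scenarios. The first lemma refines the moment identity in [11, Eq. (32)].

**Lemma 2** *Let $1\le k\le n$. Draw $n$ scenarios and, if $n-s\ge k$, delete $k$ of the slack ones uniformly at random. The remaining list $S'$ has the same $z$, $s$ and $q$. For every $F\ge0$,*

$$\mathbb E\big[F(S')\,\mathbf 1\{n-s\ge k\}\big]=\mathbb E_{n-k}\Big[F\prod_{m=n-k+1}^{n}\frac{qm}{m-s}\Big]. \tag{10}$$

*Proof* Fix a set $I$ of $k$ positions. By repeated use of Assumption 3, the scenarios in $I$ are all slack for the full list if and only if they are all slack for the list without them. In that case the two decisions agree. Given the list without $I$, this event has probability $q^k$, and $I$ is then selected with probability $1/\binom{n-s}k$. Summing over the $\binom nk$ choices of $I$ gives (10). □

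Taking $F=1$ and renaming the sample sizes yields

$$\mathbb E_n\Big[\prod_{m=n+1}^{n+J}\frac{qm}{m-s}\Big]\le1,\qquad J\ge0. \tag{11}$$

The first assertion of the next lemma is a mean square form of the relation between risk and complexity, of the kind established in [4, 11, 13]. We prove it for completeness.

**Lemma 3** *Let $\hat q=1-s/n$. Then $\mathbb E_n[(\hat q-q)^2]\le11/n$. If $F:\mathcal Z\times\Delta\to[0,1]$ vanishes on critical scenarios, then*

$$\mathbb E_n\Big[\Big(\frac1n\sum_{l=1}^nF(z,\delta_l)-\int F(z,\cdot)\,\mathrm d\mathbb P\Big)^2\Big]\le\frac{12}n. \tag{12}$$

*Proof* Let $0<\epsilon\le1$. On the event $\hat q-q\ge\epsilon$, there are at least $k=\lceil n\epsilon/2\rceil$ slack scenarios. For $n-k<m\le n$,
$$\frac{m-s}m\ge\hat q-\frac{k-1}n\ge q+\frac\epsilon2.$$
Each factor in (10) is therefore at most $1-\epsilon/2$. Apply (10) to the indicator of the event, which is a function of $s$ and $q$. This bounds its probability by $e^{-n\epsilon^2/4}$.

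On the event $q-\hat q\ge\epsilon$, take $J=\lfloor n\epsilon/2\rfloor$. For $n<m\le n+J$, we have $(m-s)/m\le\hat q+J/n\le q-\epsilon/2$. Each factor in (11) is then at least $e^{\epsilon/2}$. By Markov's inequality, the event has probability at most $\sqrt e\,e^{-n\epsilon^2/4}$. Integrating the two tails gives
$$\mathbb E_n[(\hat q-q)^2]\le\frac{4(1+\sqrt e)}n\le\frac{11}n.$$

By Assumption 3, the critical positions form a given set $I$ exactly when the scenarios in $I$ are critical for the decision based on them alone, and all the others are slack for that decision. Hence, given $I$ and the scenarios in it, the other $n-s$ scenarios are independent, with distribution $\mathbb P$ conditioned on being slack.

Write $\bar F=\int F(z,\cdot)\,\mathrm d\mathbb P\le q$. If $q>0$, the average in (12) has conditional mean $\hat q\bar F/q$, which is within $|\hat q-q|$ of $\bar F$. Its conditional variance is at most $1/(4n)$. If $q=0$, both the average and $\bar F$ vanish almost surely. This proves (12). □

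**Lemma 4** *Run the recursion in step 3, for $j=0,\dots,K-1$, on an independent sample $\delta_1,\dots,\delta_N$ from which nothing has been deleted. Let $z_j=z(\delta_1,\dots,\delta_{n_0+j})$ and $\theta_j=H(z_j)$. Then*

$$\frac1K\sum_{j=0}^{K-1}\mathbb E\big[(\hat\theta_j-\theta_j)^2\big]\le\frac{\Gamma^2+7}{\sqrt K}+2b^2. \tag{13}$$

*Proof* Inner products and norms are those of $L^2(\mathbb P)$. Put $\eta=K^{-1/2}$, $\psi_j=\psi(z_j,\cdot)$ and $\zeta_j=h(z_j,\delta_{n_0+j+1})$. Define

$$w_j=\eta\sum_{i<j}(\zeta_i-\hat\theta_i)\psi_i,\qquad \alpha_j=\frac1{n_0}\sum_{l=1}^{n_0}w_j(\delta_l)\psi_j(\delta_l).$$

At iteration $j$ we have $v_l=w_j(\delta_l)$, so that $\hat\theta_j=\operatorname{clip}(\alpha_j)$.

Fix $i<j$ and condition on the scenarios after the first $n_0$. The pair $(z_i,z_j)$ is then a rule applied to the first $n_0$ scenarios. It satisfies Assumption 3 with critical set $W(z_i)\cup W(z_j)$, on which $\psi_i\psi_j$ vanishes. By (12), the average of $\psi_i\psi_j$ over these scenarios estimates $\langle\psi_i,\psi_j\rangle$ with mean square error at most $12/n_0\le24/N$. Since $|\zeta_i-\hat\theta_i|\le1$, Minkowski's inequality and (4) give

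$$\mathbb E\big[(\alpha_j-\langle w_j,\psi_j\rangle)^2\big]\le\eta^2K^2\,\frac{24}N\le\frac3K.$$

Together with Assumption 4, this shows that

$$\langle w-w_j,\psi_j\rangle=\theta_j-\alpha_j+\epsilon_j,\qquad \mathbb E[\epsilon_j^2]\le\frac6K+2b^2. \tag{14}$$

Because $\theta_j\in[0,1]$, we have $(\theta_j-\hat\theta_j)(\theta_j-\alpha_j)\ge(\theta_j-\hat\theta_j)^2$. Consequently,

$$2(\theta_j-\hat\theta_j)\langle w-w_j,\psi_j\rangle\ge(\theta_j-\hat\theta_j)^2-\epsilon_j^2. \tag{15}$$

The quantities $w_j$, $\psi_j$, $\theta_j$ and $\hat\theta_j$ depend only on the first $n_0+j$ scenarios. Given these, $\zeta_j$ has mean $\theta_j$. Expanding $\|w-w_{j+1}\|^2$ and using (15), we obtain

$$\mathbb E\|w-w_{j+1}\|^2\le\mathbb E\|w-w_j\|^2-\eta\,\mathbb E\big[(\theta_j-\hat\theta_j)^2\big]+\eta\,\mathbb E[\epsilon_j^2]+\eta^2.$$

Sum over $j$ and divide by $\eta K$. Since $w_0=0$ and $\|w\|\le\Gamma$, (13) follows from (14). □

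We now prove (8). Let $J=\lceil2K\ln N\rceil$, and let $G$ be the event

$$s\le(1-a)N,\qquad\prod_{m=N+1}^{N+J}\frac{qm}{m-s}\le N.$$

By (11), the second condition fails with probability at most $1/N$. The event $G$ depends only on $s$ and $q$, so it can also be read from the list that remains after step 2.

We bound the product in (10) on $G$. It is zero if $q=0$, so assume $q>0$ and put $\ell(m)=\ln\big(qm/(m-s)\big)$. For real $m\ge N-K$ we have $m-s\ge aN/2$. On this range $\ell$ is nonincreasing, and
$$|\ell'(m)|=\frac{s}{m(m-s)}\le\frac2{aN}.$$
The definition of $G$ gives $\ell(N+J)\le(\ln N)/J$. Also, $J+K\le4K\ln N$. Thus, for every $k\le K$,

$$\sum_{m=N-k+1}^N\ell(m)\le K\Big(\frac{\ln N}J+\frac{2(J+K)}{aN}\Big)\le\frac12+\frac{8K^2\ln N}{aN}\le\frac32.$$

The product in (10), with $n=N$, is therefore less than $5$ on $G$.

For each $k$, apply (10) with $F$ equal to $\mathbf 1_G$ times the squared error of the final estimate. Under $\mathbb E_{N-k}$, this error is distributed as $\hat\theta_{K-k}-\theta_{K-k}$ in Lemma 4. Averaging over $k$, and bounding the squared error by one outside $G$, we find that the left-hand side of (8) is at most

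$$5\Big(\frac{\Gamma^2+7}{\sqrt K}+2b^2\Big)+\frac1N.$$

This proves (8).

If $s_N^*>(1-a)N$, the estimate is zero and $\hat q<a$. The Cauchy–Schwarz inequality gives $H(z_N^*)\le\Gamma\sqrt q+b$. Hence
$$H(z_N^*)^2\le2\Gamma^2\big(a+|q-\hat q|\big)+2b^2,$$
and (9) follows from Lemma 3. □

### 6.2 Proof of Theorem 1

Take $W(x)=\{\delta:f(x,\delta)\ge0\}$, and let $x(S)$ be the solution for a list $S$.

Suppose that $\delta$ is slack for $x(S)$. Adding $\delta$ adds to the objective a nonnegative term that vanishes at $x(S)$. The new set of minimizers is contained in the old one and contains $x(S)$. The tie-break therefore selects $x(S)$ again.

Suppose instead that $\delta$ is slack for $x'=x(S,\delta)$, and that $x(S)\ne x'$. Rank points lexicographically by the objective for $S$, followed by the tie-break functions. Then $x(S)$ is strictly better than $x'$. By convexity, so is $(1-t)x'+t\,x(S)$ for every $t\in(0,1]$. For small $t$, the scenario $\delta$ is slack for this point, by convexity of $f$. The point is then also better than $x'$ in the program that includes $\delta$, a contradiction. This proves Assumption 3.

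By (3),
$$H(x)=\int\psi(x,\cdot)\,\mathrm d\mathbb Q=\int w\,\psi(x,\cdot)\,\mathrm d\mathbb P.$$
Together with (2), this gives Assumption 4 with $b=0$. Theorem 4 now yields (5) and (6).

For the last assertion, use $\min\{w,M\}$ in Assumption 4. Its squared norm is at most $M$, and one may take $b=\int[w-M]_+\,\mathrm d\mathbb P$. With $a=N^{-1/5}$, the sum of the bounds (8) and (9) tends to $12b^2$ as $N\to\infty$. It does not depend on the program or on the index. Finally, $b\to0$ as $M\to\infty$. □

### 6.3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Identify $\Omega$ with a set of real numbers. A point $x\in\mathbb R^{2n+2}$ consists of a polynomial $p_x$ of degree at most $2n$ and one more coordinate, which is the cost. Let $\mathcal X$ be the convex hull of

$$x_A=\Big(\prod_{\omega\in A}(t-\omega)^2,\ |A|\Big)\quad(|A|\le n),\qquad x_\infty=(0,\ n+1).$$

Assign the value (7) to $x_A$ and the value $0$ to $x_\infty$. Let $g(x,\omega)$ be the least average of these values over all representations of $x$ as a convex combination. This function is convex and piecewise affine on $\mathcal X$.

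All the generating polynomials are nonnegative. Thus $g(x,\omega)=0$ if and only if $p_x(\omega)=0$. In that case, every representation of $x$ uses only $x_\infty$ and points $x_B$ with $\omega\in B$.

Constraints with $y\ge1$ are vacuous. The feasible set is therefore the convex hull of $x_\infty$ and the points $x_B$ with $B\supseteq A$. Among these points, $x_A$ alone has the least cost. It follows that $x_A$ is the unique solution and has only the trivial representation, which gives (7). The point $x_\infty$ is always feasible. □

*Proof of Theorem 2.* In case (i), put $\mathcal M=\{0,\dots,n\}$ and $\epsilon=n/(2N)$. In case (ii), put $n=\lfloor N/5\rfloor$, $\mathcal M=\{n\}$ and $\epsilon=n/N\in[3/20,1/5]$.

An element $\omega$ consists of a label in $\{1,\dots,\Lambda\}$ and, for each $m\in\mathcal M$, a block of $2^m+1$ bits. If $|A|=m\in\mathcal M$, consider the first position of block $m$ at which all the elements of $A$ have a zero. Let $e_A(\omega)$ be the bit of $\omega$ in that position. If there is no such position, or if $|A|\notin\mathcal M$, put $e_A=0$. Use the program of Lemma 1, with a lexicographic tie-break.

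Choose a position $j_m$ in each block, independently and uniformly. Given these positions, define $\mathbb P$ as follows.

- With probability $\epsilon$, the scenario is *low*: $y=0$, and $\omega$ is uniform among the elements that have a zero in every position $j_m$.
- With probability $(1-\epsilon)2^{-l}$, for $l\ge1$, we have $y=l$, and $\omega$ is uniform on $\Omega$.

Let $M$ be the number of low scenarios in the sample. Let $E$ be the event that $M\in\mathcal M$, that the low scenarios have distinct labels, and that exactly two positions of block $M$ are zero in all of them. Given $M=m\in\mathcal M$, the number of such positions other than $j_m$ is binomial with parameters $2^m$ and $2^{-m}$. It equals one with probability at least $1/e$. Hence

$$\Pr(E)\ge\frac{\Pr\{M\in\mathcal M\}}e-\frac{N^2}\Lambda.$$

On $E$, the two positions give the sample the same likelihood. Each is therefore $j_M$ with conditional probability $1/2$. If $j_M$ is the first, (7) gives $R(x_N^*)\le\epsilon/3$. If it is the second, $e_A$ is a fair bit for a new low scenario, and $R(x_N^*)\ge\epsilon(1/2-N/\Lambda)$. For large $\Lambda$, these two ranges are more than $\epsilon/7$ apart.

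To give $y$ a density, add to it an independent variable that is uniform on $[0,\gamma]$, with $\gamma<1$. This carries no information about the positions. On $E$, the point $x_A$ remains feasible. As $\gamma\to0$, every limit of minimizers is feasible for the unperturbed program and costs no more than $x_A$, so it equals $x_A$. Now $\mathcal X$ is compact, $g$ is continuous, and there are finitely many sets $A$ and choices of positions. The separation by more than $\epsilon/7$ therefore persists for small $\gamma$.

Every estimator thus errs by at least $\epsilon/14$ with probability at least $\Pr(E)/2$, on average over the positions. The same is then true for some fixed choice of them.

In case (i), Markov's inequality gives $\Pr\{M\le n\}\ge1/2$. Since $1/(4e)>1/12$, the claim follows for large $\Lambda$.

In case (ii), the standard lower bound for a binomial probability at its mean gives
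$$\Pr\{M=n\}\ge\big(8N\epsilon(1-\epsilon)\big)^{-1/2}\ge(2N)^{-1/2}.$$
Since $2e\sqrt2<8$ and $\epsilon/14>1/100$, the stated error occurs with the stated probability for large $\Lambda$.

It remains to check Assumption 2 in case (ii). For low scenarios, the distribution of $\omega$ is at most twice the uniform one. With $T=1$, the density $w$ is therefore $0$ for $y<1$, at most $4\epsilon/(1-\epsilon)\le1$ for $1\le y<2$, and equal to $2$ for $y\ge2$. Hence $\Gamma^2\le2\int w\,\mathrm d\mathbb P=2$. □

### 6.4 Proof of Theorem 3

Fix a list with objective $\Phi$ and solution $x^*$. Write $f_i=f(\cdot,\delta_i)$ and $e_i=\min\{[f_i(x^{-i})]_+,1\}$. We first show that

$$\Phi(x)-\Phi(x^*)\ge\frac\rho\kappa\sum_ie_i\,[-f_i(x)]_+\qquad\text{for all }x\in\mathcal X. \tag{16}$$

Since $\rho[t]_+=\max_{0\le\lambda\le\rho}\lambda t$, the minimax theorem provides $\lambda_i\in[0,\rho]$ such that $x^*$ minimizes $c+\sum_i\lambda_if_i$ and $\lambda_if_i(x^*)=\rho[f_i(x^*)]_+$. Consequently,

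$$\Phi(x)-\Phi(x^*)\ge\sum_i\big(\rho[f_i(x)]_+-\lambda_if_i(x)\big)\ge\sum_i\lambda_i[-f_i(x)]_+.$$

It suffices to prove that $\lambda_i\ge\rho e_i/\kappa$. This is clear if $\lambda_i=\rho$. Otherwise $f_i(x^*)\le0$. The point $x^*$ minimizes the objective with its $i$th penalty replaced by $\lambda_if_i$, while $x^{-i}$ minimizes the objective without that penalty. Put $D=f_i(x^{-i})-f_i(x^*)$. Strong convexity gives $\mu\|x^{-i}-x^*\|^2\le\lambda_iD$, and the Lipschitz condition gives $D\le L\|x^{-i}-x^*\|$. Thus $e_i\le[D]_+\le\lambda_iL^2/\mu$, which proves (16).

Next, let $x$ be the solution for $\delta_1,\dots,\delta_{n+1}$, and let $x'$ be the solution after adding an independent scenario $\delta'$. Let $e_i$ and $e_i'$ refer to these two lists. Apply (16) to each list at the solution of the other, and add the results:

$$\sum_{i=1}^{n+1}\Big(e_i[-f_i(x')]_++e_i'[-f_i(x)]_+\Big)\le\kappa\big(r(x,\delta')-r(x',\delta')\big)\le\kappa.$$

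By symmetry, the last summand has expectation at most $\kappa/(n+1)$.

Write $\delta_{n+1}=(\omega,y)$. Let $u$ and $u'$ be the values of $g(\cdot,\omega)$ at the solutions of the two lists with $\delta_{n+1}$ removed. These values do not depend on $y$. If $u'<y<u$, then $\delta_{n+1}$ does not affect $x'$, and the last summand is at least $(u-y)(y-u')$. The case $u<y<u'$ is symmetric. Integrating over $y$ gives

$$\frac{p_0}6\,\mathbb E|u-u'|^3\le\frac\kappa{n+1}.$$

Adding one scenario to $n$ others therefore changes $h(\cdot,\delta)$, for an independent $\delta$, by at most
$$\beta_n=\Big(\frac{6\kappa}{p_0(n+1)}\Big)^{1/3}$$
in root mean square.

The rest is a standard decomposition; see [1, 16]. Put $\xi_i=h(x^{-i},\delta_i)-H(x^{-i})$, and let $\xi_i^j$ be the same quantity with $\delta_j$ also removed. Both have zero mean over $\delta_i$, and $\xi_j^i$ does not depend on $\delta_i$. Thus, for $i\ne j$,

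$$\mathbb E[\xi_i\xi_j]=\mathbb E\big[(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\big]\le\beta_{N-2}^2.$$

Since $\mathbb E[\xi_i^2]\le1/4$, the average of the $\xi_i$ has root mean square at most $1/(2\sqrt N)+\beta_{N-2}$. Each difference $H(x^{-i})-H(x_N^*)$ has root mean square at most $\beta_{N-1}\le\beta_{N-2}$. The triangle inequality completes the proof. □

## 7 Conclusions

The scenarios used to compute a decision determine its risk under non-degeneracy, but they need not determine the size of its violations. Noise in the right-hand side changes this. If a shift by $T$ has bounded $\chi^2$ divergence, the violations below $T$ can be estimated for every convex program, uniformly in the dimension and however unstable the solution is. The relation between risk and complexity is used twice: it makes the slack scenarios a fair sample, and it allows the sample size to be randomized after the decision has been made.

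The constants in Theorem 1 are too large to give useful certificates at moderate sample sizes. The optimal exponent for the mean square error, which lies between $1/4$ and $1/2$ in the setting of Theorem 2(ii), remains open.
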